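# Minimum Distance Weighted Likelihood Estimation on an Unknown Fractal Sample Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** Minimum disparity estimation has been developed for densities with respect to counting measure and Lebesgue measure. Its minimum distance weighted likelihood (MDWL) version replaces the integral over the sample space by an average over the data. It can therefore be computed when the sample space is unknown. We ask whether it can remain efficient when that space is a fractal, where a kernel estimator need not converge to the density.

We treat smooth exponential families, using the MDWL equation whose weights are the Pearson residuals. With a fixed polynomial kernel, the variance is inflated on equal-ratio Cantor sets of dimension below two. On certain Cantor sets with unequal ratios the estimator has no polynomial rate at all. We then choose the kernel from the data, by requiring the estimating equation to hold over a range of bandwidths at once. The resulting estimator is asymptotically equivalent to the maximum likelihood estimator which knows the sample space. This holds for Hausdorff measure on each fixed self-similar set of finite type with the open set condition, in any dimension, and on smooth conformal images of such sets.

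**MSC subject classifications:** Primary 62F12; secondary 62G07, 28A80.

**Keywords and phrases:** Disparity, weighted likelihood, unknown support, self-similar set, average density, higher order kernel.

## 1. Introduction

The efficiency theory of density based minimum distance estimation has grown up in two settings. Beran (1977) treated the Hellinger distance for densities with respect to Lebesgue measure, and Lindsay (1994) treated general disparities in discrete models. Kuchibhotla and Basu (2015) gave a general theory for the continuous case. In both settings the distance is an integral or a sum over the sample space, which must be specified before anything can be computed.

Kuchibhotla and Basu (2018) replaced this integral by an average over the observations, and called the minimizer the minimum distance weighted likelihood (MDWL) estimator. Their purpose was to combine an objective function with a convenient estimating equation. Their criterion has a further feature. Once the normalizing constant of the model is treated as a free parameter, it refers neither to the sample space nor to the dominating measure. It is natural to ask whether the estimator really can do without this information.

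The closest results concern spaces on which kernel estimation works in the usual way. Takenouchi and Kanamori (2017) and Uehara et al. (2020) used criteria of this kind to estimate unnormalized models efficiently, under counting measure and Lebesgue measure. Kontonis et al. (2019) and Lee et al. (2024) obtained sample complexity bounds for models truncated to an unknown set of positive Lebesgue measure. Kernel estimators have been analysed on unknown manifolds by Berenfeld and Hoffmann (2021) and Divol (2022), and on rectifiable sets by Kendrick (2025). We know of no result on root-$n$ estimation, efficient or not, on an unknown sample space of non-integer dimension.

Such spaces present a basic difficulty. By a theorem of Marstrand (1964), if $s$ is not an integer then $\nu(B(x,h))/h^s$ fails to have a positive finite limit at $\nu$-almost every $x$. A kernel estimator thus measures the density multiplied by an unknown factor, which oscillates with both the location and the bandwidth. The Pearson residuals need not tend to zero even when the model is correct, and the usual proofs of efficiency do not apply.

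In this paper we show that this difficulty affects the estimator seriously, and that it can be overcome. We work with smooth exponential families and with one particular MDWL equation. Our results are the following.

(i) On a strongly separated self-similar set with equal ratios and dimension $s<2$, the undersmoothed estimator with a fixed polynomial kernel is root-$n$ consistent. Its covariance is the efficient one multiplied by a periodic function of the log bandwidth, and this function is not identically one (Theorem 5.1).

(ii) On certain Cantor sets with ratios $1/4,1/4,1/3$, the same estimator with bandwidth $n^{-\lambda}$, $0<\lambda<1/s$, does not converge at any polynomial rate (Theorem 5.2).

(iii) With a kernel chosen from the data, a single estimator is first order efficient on every self-similar set of finite type satisfying the open set condition, and on all smooth conformal images of such sets (Theorems 3.1 and 4.1).

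The class in (iii) contains all strongly separated self-similar sets, whatever their ratios, rotations and dimension. It also contains the Sierpiński gasket and carpet, the Menger sponge and the Koch curve. Because of the conformal images it is infinite dimensional. The estimator is not told the dimension, and it does not estimate the set or the maps which generate it.

Two facts lie behind (iii). First, each of these sets has its own kernels of high order. Second, we need not find such a kernel, because any kernel for which the estimating equation holds over a long range of bandwidths does as well. The second fact rests on the commutativity of convolution, a device we borrow from adaptive filtering; see Juditsky and Nemirovski (2009).

The paper is organized as follows. Section 2 defines the estimators. Section 3 proves efficiency under general conditions on the sample space, and Section 4 verifies these conditions for self-similar sets and their images. Section 5 studies the estimator with a fixed kernel. Section 6 has concluding remarks.

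## 2. Weighted Likelihood Without a Sample Space

Let $\nu$ be a finite measure with compact support $\mathcal X\subset\mathbb R^d$. Our main example is the Hausdorff measure $\mathcal H^s$ on a set of dimension $s$. Consider the densities

$$f_\theta(x)=\frac{\exp\{\theta^\top T(x)\}}{\int \exp\{\theta^\top T\}\,d\nu},\qquad \theta\in\Theta\subset\mathbb R^p,$$

with respect to $\nu$. Let $X_1,\dots,X_n$ be a random sample from $G=f_{\theta_0}\nu$. The statistician knows $T$ and $\Theta$, but not $\mathcal X$, $\nu$ or $s$.

Apart from trimming, the MDWL criterion is

$$\frac1n\sum_{i=1}^n\frac{C(\delta_n(X_i))+k\delta_n(X_i)}{\delta_n(X_i)+1}.\tag{2.1}$$

Here $C$ generates the disparity, $k$ is a constant, and $\delta_n+1$ is the ratio of a kernel estimator $g_n$ to the model density. Differentiation gives a likelihood equation with weights $\{A(\delta_n)+k\}/(\delta_n+1)$, where $A(\delta)=(1+\delta)C'(\delta)-C(\delta)$.

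Following Uehara et al. (2020), we replace the unknown normalizing constant by a free intercept $\alpha$. For a rescaled kernel $\mathcal K$, we put

$$\delta_n(X_i)+1=g_n(X_i)\,e^{-\alpha-\theta^\top T(X_i)},\qquad g_n(X_i)=\frac1{n-1}\sum_{j\ne i}\mathcal K(X_i-X_j).$$

The equation for $\alpha$ says that the weights sum to zero. We take $k=0$, so that this holds for a perfect fit, and we choose

$$C(\delta)=(1+\delta)\{\delta-\log(1+\delta)\}.$$

This is twice Pearson's chi-square minus the likelihood disparity. It is non-negative, with $C(0)=C'(0)=0$ and $C''(0)=1$. It defines a statistical distance, although it is convex only for $\delta\ge-1/2$. Its advantage is that $A(\delta)=\delta(1+\delta)$. The weight of an observation is therefore its Pearson residual, which is linear in $g_n$.

Drop from (2.1) the terms $\log g_n(X_i)$, which do not involve the parameters, and minimize over $\alpha$. It remains to minimize the convex function

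$$\sum_{i=1}^n g_n(X_i)\exp\{-\theta^\top(T(X_i)-\bar T)\},\qquad \bar T=\frac1n\sum_{i=1}^nT(X_i).\tag{2.2}$$

No trimming is needed. The corresponding estimating function is

$$\Psi_n(\theta;\mathcal K)=\frac1{n(n-1)}\sum_{i\ne j}\mathcal K(X_i-X_j)\,e^{-\theta^\top T(X_i)}\{T(X_i)-\bar T\}.\tag{2.3}$$

When $\mathcal K=K(\cdot/h)$ for a fixed kernel $K\geq0$, we denote a minimizer of (2.2) over $\Theta$ by $\check\theta_n$, and call it the *fixed kernel estimator*. It does not depend on the normalization of the kernel.

We now describe how to choose the kernel from the data. Put

$$h_n=n^{-2/(3d)},\qquad M=(\log n)^{1/2},\qquad L=\log\log n.$$

A crude estimate $\hat s$ of the dimension, of the type used by Grassberger and Procaccia (1983), is defined by

$$h_n^{\hat s}=\frac1{n(n-1)}\sum_{i\ne j}K\Big(\frac{X_i-X_j}{h_n}\Big),$$

with $\hat s=d$ if the sum vanishes. Let $\pi$ be the uniform distribution on $[0,M]$. Let $\mathcal A_n$ be the set of signed measures $a$ on $[0,L]$ with total mass one and total variation $\|a\|\le L$. Each $a\in\mathcal A_n$ gives a kernel

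$$\hat K_a(x)=\int e^{\hat s v}K(e^vx)\,(a*\pi)(dv).$$

Define

$$Q_n(\theta,a)=\sup_{h_ne^{-L}\le h\le h_n}\Big|\Psi_n\big(\theta;\,h^{-\hat s}\hat K_a(\cdot/h)\big)\Big|.\tag{2.4}$$

Let $(\hat\theta_n,\hat a)$ be any measurable choice which comes within $1/n$ of the infimum of $Q_n$ over $\Theta\times\mathcal A_n$. We call $\hat\theta_n$ the *adaptive kernel estimator*. For fixed $\theta$ the minimization over $a$ is a convex problem.

## 3. Asymptotic Results

It is convenient to index bandwidths by $t=-\log h$. With $s$ as in (A3) below, write

$$K_t(x)=e^{st}K(e^tx),\qquad D_t(x)=\int K_t(x-y)\,\nu(dy),$$

$$F_\phi(t)=\iint\phi(x,y)K_t(x-y)\,\nu(dx)\,\nu(dy).$$

The function $D_t$ is the oscillating factor mentioned in the introduction. Let $u=T-\mathbb E_GT$ be the score, $\bar u$ its sample mean, and $I=\mathbb E_G[uu^\top]$ the Fisher information. Smooth will mean $C^\infty$.

### 3.1. Assumptions

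**(A1)** $T$ is smooth, $I$ is positive definite, and $\theta_0$ is an interior point of the compact convex set $\Theta$.

**(A2)** $K(x)=\kappa(|x|^2)$, where $\kappa\ge0$ is Lipschitz, $\kappa(0)>0$, and $\kappa=0$ on $[1,\infty)$.

**(A3)** For some $s\in(0,d]$, the ratio $\nu(B(x,r))/r^s$ is bounded away from zero and infinity over $x\in\mathcal X$ and $0<r\le1$.

**(A4)** There are constants $\bar D>0$ and $\gamma>0$ such that, as $R\to\infty$,

$$\sup_{t\ge0}\Big\|\frac1R\int_t^{t+R}D_v\,dv-\bar D\Big\|_{L^2(\nu)}=O(R^{-\gamma}).$$

**(A5)** There is a finite signed measure $a^*$ of total mass one, with compact support in $[0,\infty)$, such that for every smooth $\phi$, as $t\to\infty$,

$$\int F_\phi(t+v)\,a^*(dv)=\bar D\int\phi(x,x)\,\nu(dx)+O(e^{-dt}).$$

By (A2) and (A3), $D_t$ is bounded away from zero and infinity on $\mathcal X$, uniformly in $t\ge0$. Its Lipschitz constant there is $O(e^t)$.

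Assumption (A4) is a quantitative form of the order-two density of Bedford and Fisher (1992). It is also what identifies $\theta$, since $\nu$ and $e^{\beta^\top T}\nu$ cannot both satisfy it when $\beta\neq0$. Assumption (A5) says that some combination of rescalings of $K$ has bias $O(h^d)$ on $\mathcal X$. Under Lebesgue measure, such combinations are the generalized jackknife kernels of Schucany and Sommers (1977). Here $a^*$ depends on the sample space and is unknown.

Multiplying $\nu$ by a constant changes neither the model nor the assumptions. In Sections 3 and 5 we scale it so that $f:=f_{\theta_0}=\exp(\theta_0^\top T)$.

### 3.2. Estimating Function

Let $G_n$ be the empirical distribution, and put

$$e_\theta=e^{-(\theta-\theta_0)^\top T},\qquad \Lambda(\theta)=\mathbb E_G[e_\theta u],\qquad w_n(\theta)=n^{-1/2}+|\theta-\theta_0|.$$

We have $\Lambda(\theta_0)=0$ and $\nabla\Lambda(\theta_0)=-I$. For $\theta\ne\theta_0$, the number $(\theta-\theta_0)^\top\Lambda(\theta)$ is the covariance of a non-degenerate variable with a strictly decreasing function of it, and so is negative. By compactness there is $c>0$ with

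$$|\Lambda(\theta)|\ge c\,|\theta-\theta_0|\quad\text{on }\Theta.\tag{3.1}$$

The bias of the estimating function is described by the linear functional

$$B(\mathcal K)=\iint u(x)f(y)\,\mathcal K(x-y)\,\nu(dx)\,\nu(dy).$$

The next lemma uses the familiar projection argument for kernel U-statistics; see Powell et al. (1989).

**Lemma 3.1.** *Assume (A1)–(A3). Let $\mathcal K=\int K_t\,\mu(dt)$, where $\mu$ is a probability measure on $[t',t'']$, $t'\ge0$ and $e^{st''}\le n$. Put $D=\int D_t\,\mu(dt)$ and $\eta=e^{-t'}+(e^{st''}/n)^{1/2}$. Then*

$$\Psi_n(\theta;\mathcal K)=B(\mathcal K)+\int(2D-\mathbb E_GD)\,u\,d(G_n-G)+\mathbb E_G[D(e_\theta-1)u]+r_n(\theta),$$

*where $\mathbb E\sup_\theta|r_n(\theta)|/w_n(\theta)=O(\eta)$, uniformly in $\mu$ and $n$.*

*Proof.* For a Lipschitz function $\phi$ put

$$U[\phi]=\frac1{n(n-1)}\sum_{i\ne j}\mathcal K(X_i-X_j)\phi(X_i).$$

Then $\Psi_n(\theta;\mathcal K)=U[e_\theta u/f]-\bar u\,U[e_\theta/f]$.

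The linear term in the Hoeffding decomposition of $U[\phi]$ is the integral against $G_n-G$ of

$$\int\mathcal K(x-y)\{\phi(x)+\phi(y)\}f(y)\,\nu(dy)=2\phi(x)f(x)D(x)+O(e^{-t'}).$$

Similarly $\mathbb EU[\phi]=\mathbb E_G[\phi fD]+O(e^{-t'})$. Since $\mathcal K=O(e^{st''})$ and $D$ is bounded, $\mathbb E\,\mathcal K(X_1-X_2)^2=O(e^{st''})$. The degenerate term therefore has variance $O(\|\phi\|_\infty^2e^{st''}/n^2)$, where the supremum is taken over $\mathcal X$. In particular,

$$\|U[\phi]-\mathbb EU[\phi]\|_2=O(\|\phi\|_\infty n^{-1/2}).\tag{3.2}$$

Apply these facts to $\phi=u/f$, for which $\mathbb EU[\phi]=B(\mathcal K)$ exactly, and to $\phi=1/f$. They give $\mathbb E|r_n(\theta_0)|=O(\eta n^{-1/2})$.

Next,

$$\nabla r_n(\theta)=-U[e_\theta uT^\top/f]+\mathbb E_G[De_\theta uT^\top]+\bar u\,U[e_\theta T^\top/f].$$

Expand $e_\theta$ in powers of $\theta-\theta_0$. The suprema of the terms over $\Theta\times\mathcal X$ are summable, so (3.2) can be applied term by term. This gives $\mathbb E\sup_\theta|\nabla r_n(\theta)|=O(\eta)$. Integration from $\theta_0$ to $\theta$ completes the proof. □

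We need this expansion uniformly over the kernels searched in (2.4). Let $t_n=-\log h_n$. For a compactly supported signed measure $\mu$ on $[0,\infty)$, write

$$K[\mu]=\int K_{t_n+v}\,\mu(dv),\qquad \mu^\epsilon(dv)=e^{\epsilon v}\mu(dv).$$

Note that $(\mu_1*\mu_2)^\epsilon=\mu_1^\epsilon*\mu_2^\epsilon$. Put $\epsilon_n=(\log n)^{-3/4}$.

**Lemma 3.2.** *Assume (A1)–(A4), and let $\gamma'=\min(\gamma/2,1/4)$. There are random variables $\xi_n=O_p((\log n)^{-\gamma'})$ such that*

$$\Big|\Psi_n(\theta;K[b*\pi^\epsilon])-B(K[b*\pi^\epsilon])-b(\mathbb R)\,\bar D\,\{\bar u+\Lambda(\theta)\}\Big|\le\|b\|\,\xi_n\,w_n(\theta)$$

*simultaneously for all $\theta\in\Theta$, all $|\epsilon|\le\epsilon_n$ and all finite signed measures $b$ on $[0,2L]$.*

*Proof.* All the scales involved satisfy $t\geq t_n$ and $e^{st}\le n^{2/3+o(1)}$. Lemma 3.1 therefore applies, with $\eta$ bounded by a negative power of $n$. We split $b*\pi^\epsilon$ into $b(\mathbb R)\pi$ and a remainder.

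For the kernel $K[\pi]$, assumption (A4) gives $\|D-\bar D\|_{L^2(\nu)}=O(M^{-\gamma})$. Hence, uniformly in $\theta$,

$$\Psi_n(\theta;K[\pi])-B(K[\pi])=\bar D\{\bar u+\Lambda(\theta)\}+O_p(M^{-\gamma})\,w_n(\theta).$$

The remainder $b*\pi^\epsilon-b(\mathbb R)\pi$ has a density. This density is $O(\|b\|\epsilon_n)$ on $[2L,M]$, is $O(\|b\|/M)$ on the rest of $[0,M+2L]$, and vanishes elsewhere. It is thus bounded in absolute value by $\|b\|\,\omega_n(v)$, where $\omega_n$ is non-random, does not depend on $b$ or $\epsilon$, and satisfies

$$\int\omega_n=O(\epsilon_nM+L/M)=O((\log n)^{-1/4}).$$

The remainder therefore contributes at most $\|b\|\,w_n(\theta)\int\omega_n(v)W_n(v)\,dv$, where

$$W_n(v)=\sup_\theta\,|\Psi_n(\theta;K_{t_n+v})-B(K_{t_n+v})|/w_n(\theta).$$

Lemma 3.1 with a point mass shows that $\mathbb EW_n(v)$ is uniformly bounded. Markov's inequality finishes the proof. □

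Thus all the candidate kernels have the same stochastic term to first order, and it is the efficient one. They differ only in their bias.

### 3.3. Efficiency

**Theorem 3.1.** *Under (A1)–(A5), the adaptive kernel estimator satisfies*

$$n^{1/2}(\hat\theta_n-\theta_0)=I^{-1}n^{-1/2}\sum_{i=1}^nu(X_i)+o_p(1)\ \xrightarrow{\ \mathcal L\ }\ N(0,I^{-1}).$$

*In particular $n^{1/2}(\hat\theta_n-\hat\theta_{ML})=o_p(1)$, where $\hat\theta_{ML}$ is the maximum likelihood estimator computed with $\nu$ known.*

*Proof.* Put $\epsilon=\hat s-s$. In the notation of Lemma 3.1 with $\mathcal K=K_{t_n}$, we have $e^{-\epsilon t_n}=U[1]$ whenever $U[1]>0$. The mean of $U[1]$ is bounded away from zero and infinity, and its variance tends to zero. So $\epsilon t_n=O_p(1)$, and we may work on the event $|\epsilon|\le\epsilon_n$.

Let $\Delta_\tau$ be the point mass at $\tau$. For $h=e^{-t_n-\tau}$ we have the identity

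$$h^{-\hat s}\hat K_a(\cdot/h)=e^{\epsilon(t_n+\tau)}\,K[\Delta_\tau*a^\epsilon*\pi^\epsilon].\tag{3.3}$$

The prefactor and its reciprocal are $O_p(1)$, uniformly in $\tau\in[0,L]$.

Apply (A5) to the components of $\phi(x,y)=u(x)f(y)$, for which $\int\phi(x,x)\,\nu(dx)=0$. This gives

$$|B(K[a^**\mu])|=O(\|\mu\|e^{-dt_n})=O(\|\mu\|\,n^{-2/3}),\tag{3.4}$$

uniformly over signed measures $\mu$ on $[0,\infty)$. The rest of the proof has two steps.

*Step 1: the infimum of $Q_n$ is $o_p(n^{-1/2})$.* Let $a_0$ be $(a^*)^{-\epsilon}$ divided by its total mass, which tends to one. For large $n$ we have $a_0\in\mathcal A_n$, and $a_0^\epsilon$ is a bounded multiple of $a^*$.

Let $\tilde\theta=\theta_0+I^{-1}\bar u$. This lies in $\Theta$ with probability tending to one, and $\bar u+\Lambda(\tilde\theta)=O_p(1/n)$. Lemma 3.2 with $b=\Delta_\tau*a_0^\epsilon$, together with (3.3) and (3.4), gives $Q_n(\tilde\theta,a_0)=o_p(n^{-1/2})$.

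*Step 2: every near minimizer is efficient.* By Step 1 and (3.3),

$$\sup_{0\le\tau\le L}\big|\Psi_n(\hat\theta_n;K[\Delta_\tau*\hat a^\epsilon*\pi^\epsilon])\big|=o_p(n^{-1/2}).$$

For large $n$ the fixed measure $a^*$ is supported in $[0,L]$. Since $\Psi_n$ is linear in the kernel, we may integrate over $\tau$ against $a^*$ to obtain

$$\Psi_n(\hat\theta_n;K[b*\pi^\epsilon])=o_p(n^{-1/2}),\qquad b=a^**\hat a^\epsilon.$$

Here $\|b\|=O(L)$ and $b(\mathbb R)=1+O(\epsilon_nL^2)$. Whatever $\hat a$ may be, (3.4) shows that the bias of this kernel is $O(Ln^{-2/3})$. Since $L\xi_n=o_p(1)$, Lemma 3.2 yields

$$|\bar u+\Lambda(\hat\theta_n)|=o_p(1)\,\{n^{-1/2}+|\hat\theta_n-\theta_0|\}.$$

By (3.1), $\hat\theta_n-\theta_0=O_p(n^{-1/2})$. A Taylor expansion of $\Lambda$ now gives the stated representation. The maximum likelihood estimator in an exponential family has the same representation. □

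**Remark 3.1** The sample covariance matrix $\hat I$ of the $T(X_i)$ is consistent for $I$. Hence $n(\hat\theta_n-\theta_0)^\top\hat I(\hat\theta_n-\theta_0)$ converges in law to $\chi^2_p$. Tests and confidence regions can therefore also be formed without knowledge of the sample space.

## 4. Self-Similar Sample Spaces

Let $S_1,\dots,S_N$, $N\ge2$, be similarities of $\mathbb R^m$ with ratios $r_i\in(0,1)$. Let $E=\bigcup_iS_iE$ be their attractor. For a word $\mathbf i=i_1\cdots i_l$, write $S_{\mathbf i}=S_{i_1}\cdots S_{i_l}$, $r_{\mathbf i}=r_{i_1}\cdots r_{i_l}$ and $E_{\mathbf i}=S_{\mathbf i}E$.

The *open set condition* requires a non-empty bounded open set $V$ whose images $S_iV$ are disjoint subsets of $V$. We use the following consequences of it, due to Hutchinson (1981). Let $s$ solve $\sum r_i^s=1$. Then $\mathcal H^s$ on $E$ satisfies (A3), the sets $S_iE$ overlap in null sets, and $E\subset\bar V$. The normalized measure is the law of

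$$x(\omega)=\lim_{l\to\infty}S_{\omega_1}\cdots S_{\omega_l}(0),$$

where the letters $\omega_l$ are independent and equal to $i$ with probability $r_i^s$. By Schief (1994), $V$ may be chosen to meet $E$.

For $0<r<1$, let $\mathcal W_r$ be the set of words $i_1\cdots i_l$ with $r_{i_1\cdots i_l}\le r<r_{i_1\cdots i_{l-1}}$. We say that $E$ is of *finite type* if the set

$$\mathcal N=\{S_{\mathbf i}^{-1}S_{\mathbf j}:\ \mathbf i,\mathbf j\in\mathcal W_r,\ 0<r<1,\ E_{\mathbf i}\cap E_{\mathbf j}\ne\emptyset\}$$

is finite. Its members are neighbour maps in the sense of Bandt and Graf (1992).

If the sets $S_iE$ are disjoint, we call $E$ *strongly separated*. The open set condition then holds and $\mathcal N$ contains only the identity. The gasket, the carpet, the sponge and the Koch curve also satisfy the open set condition. Their neighbour maps are symmetries of a lattice which move the origin a bounded distance, so they too are of finite type.

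By a *smooth conformal image* of $E$ we mean a set $\Phi(E)$, where $\Phi:\mathbb R^m\to\mathbb R^d$ is smooth, is injective on $E$, and has at each point of $E$ a derivative which is a positive multiple of a linear isometry. Examples are a Cantor set carried by any smooth embedded arc, and the image of the gasket under any map which is holomorphic and injective near it.

**Theorem 4.1.** *Let $E$ satisfy the open set condition and be of finite type, and assume (A2). Then $\mathcal H^s$ on $\mathcal X=E$ satisfies (A3)–(A5). If $\kappa$ is smooth, the same is true of $\mathcal H^s$ on every smooth conformal image of $E$. Consequently, under (A1), the adaptive kernel estimator is first order efficient on each of these sample spaces.*

The proof rests on two propositions. In both, $\nu$ is the normalized Hausdorff measure on $E$.

### 4.1. The Average Density

The existence of average densities on self-similar sets goes back to Bedford and Fisher (1992) and Graf (1995). We need a rate which is uniform in the initial scale.

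**Proposition 4.1.** *Under (A2) and the open set condition, (A4) holds with $\gamma=1/2$.*

*Proof.* Let $\varrho(\omega)$ be the distance from $x(\omega)$ to the complement of $V$. Since $V$ meets $E$, there is a word $\mathbf j$ with $E_{\mathbf j}\subset V$. If $\mathbf j$ occurs in $\omega$ just after the first $l$ letters, then $\varrho(\omega)\ge r_{\min}^l\operatorname{dist}(E_{\mathbf j},V^c)$. The time of the first occurrence has a geometric tail. Hence, for some $\beta>0$,

$$P(\varrho<r)=O(r^\beta).\tag{4.1}$$

Write $\ell_l=-\log r_{\omega_1\cdots\omega_l}$, and let $\omega^{(l)}$ be $\omega$ with its first $l$ letters deleted. The open set $S_{\omega_1\cdots\omega_l}V$ misses $E_{\mathbf i}$ for every other word $\mathbf i$ of length $l$. Scaling therefore gives

$$D_t(x(\omega))=D_{t-\ell_l}(x(\omega^{(l)}))\quad\text{whenever } e^{-(t-\ell_l)}\le\varrho(\omega^{(l)}).\tag{4.2}$$

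Let $\tau$ be the first $l$ with $\ell_l\ge t$. This is a stopping time, so $\omega^{(\tau)}$ has the same law as $\omega$. By (4.2),

$$\int_t^{t+R}D_v(x(\omega))\,dv-\int_0^RD_v(x(\omega^{(\tau)}))\,dv=O\big(1+|\log\varrho(\omega^{(\tau)})|\big).$$

The right side is bounded in $L^2$ by (4.1). It is thus enough to treat $t=0$.

Consider the uniformly bounded variables $Y_l=\int_{\ell_l}^{\ell_{l+1}}D_v(x(\omega))\,dv$. They depend only weakly on distant letters, in the following two senses.

(a) For $j\le l$, (4.1) and (4.2) give $Y_l(\omega)=Y_j(\omega^{(l-j)})$ outside an event of probability $O(r_{\max}^{\beta j})$.

(b) Since $D_v$ has Lipschitz constant $O(e^v)$, the variable $Y_l$ is uniformly within $O(r_{\max}^j)$ of a function of the first $l+j+1$ letters.

By (a), $\mathbb EY_l$ converges geometrically to a limit $y$, which is positive. For $l'>l$, apply (b) to $Y_l$ and (a) to $Y_{l'}$ with $j=\lfloor(l'-l-1)/2\rfloor$. The two approximations are independent, so $\operatorname{Cov}(Y_l,Y_{l'})$ decays geometrically in $l'-l$. It follows that $\|\sum_{l<J}Y_l-Jy\|_2=O(J^{1/2})$.

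Take $J=\lfloor R/\mathbb E\ell_1\rfloor$. The sum differs from $\int_0^RD_v\,dv$ by $O(|\ell_J-R|)$, which is $O(R^{1/2})$ in $L^2$. This proves the claim, with $\bar D=y/\mathbb E\ell_1$. □

### 4.2. Kernels of Higher Order

Call a measurable function $\phi(x,y,z)$, with $x,y\in\mathbb R^m$ and $z\ge0$, *admissible* if it has two properties. It vanishes for all $z$ beyond some $z_0$. It is smooth in $(x,y)$, with each such derivative, including $\phi$ itself, locally bounded uniformly in $z$. Put

$$H_\phi(t)=\iint\phi(x,y,e^{2t}|x-y|^2)\,\nu(dx)\,\nu(dy).$$

The use of renewal equations for such quantities goes back to Lalley (1988). We use them to produce a difference operator which nearly annihilates $H_\phi$.

**Proposition 4.2.** *Let $E$ satisfy the open set condition and be of finite type. For every $J>0$ there is a finitely supported signed measure $\chi$ on $[0,\infty)$, with $\chi(\{0\})=1$, such that*

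$$(\chi*H_\phi)(t)=O(e^{-Jt})\quad\text{as }t\to\infty$$

*for every admissible $\phi$.*

*Proof.* For $g\in\mathcal N$, let $H^g_\phi(t)$ be the integral of $\phi(x,y,e^{2t}|x-y|^2)$ over $E\times gE$ against $\mathcal H^s\otimes\mathcal H^s$. When $g$ is the identity this is a constant multiple of $H_\phi$.

*Step 1: a finite system of equations.* For each $g$, fix a representation $g=S_{\mathbf i}^{-1}S_{\mathbf j}$ with $\mathbf i,\mathbf j\in\mathcal W_r$. Subdivide $E_{\mathbf i}$ and $E_{\mathbf j}$ using the extensions $\mathbf i',\mathbf j'$ of these words in $\mathcal W_{rr_{\min}}$. Up to null sets, this partitions $E\times gE$ into finitely many sets

$$UE\times Ug'E,\qquad U=S_{\mathbf i}^{-1}S_{\mathbf i'},\quad g'=S_{\mathbf i'}^{-1}S_{\mathbf j'}.$$

Each $U$ has ratio less than one. If $E$ meets $g'E$, then $g'\in\mathcal N$. Otherwise the piece contributes nothing once $t\ge t_0$, where $t_0$ depends on $\phi$ only through $z_0$. Writing $(\phi\circ U)(x,y,z)=\phi(Ux,Uy,z)$, we obtain

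$$H^g_\phi(t)=\sum_{e\in\mathcal E_g}\rho_e^{2s}\,H^{g_e}_{\phi\circ U_e}(t+\log\rho_e),\qquad t\ge t_0.\tag{4.3}$$

Here $\mathcal E_g$ is a finite index set, $g_e\in\mathcal N$, and $U_e$ is a similarity of ratio $\rho_e<1$.

*Step 2: polynomials.* Fix an integer $J'$ and a bounded measurable function $\psi(z)$ vanishing beyond $z_0$. Let $\mathbf H$ be the vector of the functions $H^g_{P\psi}$, where $g\in\mathcal N$ and $P$ runs over the monomials in $(x,y)$ of degree less than $J'$.

Composition with a similarity preserves the span of these monomials. So (4.3) reads $\mathbf H=\mathbf A*\mathbf H$ on $[t_0,\infty)$. The entries of the square matrix $\mathbf A$ are finitely supported signed measures on $(0,\infty)$, and they do not depend on $\psi$ or $z_0$. In the commutative ring of finitely supported measures under convolution, define

$$\chi=\det(\Delta_0\,\mathrm{Id}-\mathbf A).$$

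Then $\chi(\{0\})=1$. Multiplying by the adjugate matrix gives $\chi*\mathbf H=0$ on $[t_1,\infty)$, for some $t_1\geq0$ which depends only on $t_0$ and $J'$.

*Step 3: general functions.* After increasing $t_1$, the functions $\chi*H^g_\phi$ also satisfy (4.3) for $t\ge t_1$. Put $\ell^+=\max_e|\log\rho_e|$. Start from a large $t$, and apply (4.3) to each term repeatedly until its argument $t'$ lies in $[t_1,t_1+\ell^+)$.

This takes at most $t/\min_e|\log\rho_e|$ steps. It therefore produces at most $e^{ct}$ terms, where $c$ does not depend on $J'$. Each term has a coefficient of at most one, and has the form $(\chi*H^{g}_{\phi\circ U})(t')$, where $U$ has ratio $e^{t'-t}=O(e^{-t})$.

Choose a ball about the origin which contains every $gE$ and is mapped into itself by every $U_e$. Subtract from $\phi\circ U$ its Taylor polynomial of degree $J'-1$ in $(x,y)$ at the origin. By Step 2 this does not change the term. The remainder is $O(e^{-J't})$ for $x,y$ in the ball, uniformly in $z$ and $U$. The whole sum is thus $O(e^{(c-J')t})$, and it suffices to take $J'\ge J+c$. □

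*Proof of Theorem 4.1.* Let $\mathcal X=\Phi(E)$, where $\Phi$ may be the identity. Let $\lambda$ be a smooth positive function which agrees on $E$ with the scale factor of the derivative of $\Phi$. The map $\Phi$ is bi-Lipschitz on $E$, and the smooth function

$$\Gamma(x,y)=|\Phi(x)-\Phi(y)|^2-\lambda(x)^2|x-y|^2$$

is $O(|x-y|^3)$ on $E\times E$. Hence the Hausdorff measure on $\mathcal X$ is proportional to the image of $\lambda^s\nu$, and (A3) follows. We mark quantities formed with this image measure by a tilde.

Only pairs with $|x-y|=O(e^{-t})$ contribute to the integrals below, and for these pairs $e^{2t}\Gamma=O(e^{-t})$. Since $\kappa$ is Lipschitz,

$$\tilde D_t(\Phi(x))=D_{t+\log\lambda(x)}(x)+O(e^{-t}).$$

As $\log\lambda$ is bounded on $E$, Proposition 4.1 gives (A4).

To prove (A5), expand $\kappa$ about $e^{2t}\lambda(x)^2|x-y|^2$. For smooth $\phi$ this gives

$$\tilde F_\phi(t)=\sum_{j=0}^{d-1}e^{(s+2j)t}H_{\phi_j}(t)+O(e^{-dt}),$$

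with the admissible functions

$$\phi_j(x,y,z)=\frac1{j!}\,\phi(\Phi(x),\Phi(y))\,\lambda(x)^s\lambda(y)^s\,\Gamma(x,y)^j\,\kappa^{(j)}(\lambda(x)^2z).$$

When $\Phi$ is the identity we take $\lambda=1$. Only the term $j=0$ is then present, and no smoothness of $\kappa$ is needed.

Take $\chi$ from Proposition 4.2 with $J=4d$. For any $\beta$, the convolution of the tilted measure $\chi^\beta$ with $e^{\beta t}H(t)$ equals $e^{\beta t}(\chi*H)(t)$. Let $\chi_1$ be the convolution of the measures $\chi^{s+2j}$, $0\le j<d$. It does not depend on $\phi$, it has unit mass at zero, and

$$(\chi_1*\tilde F_\phi)(t)=O(e^{-dt}).$$

Let $q$ be the order of the first non-vanishing moment of $\chi_1$, and let $\chi_2$ be its $q$-fold primitive. Then $\chi_2$ has compact support and non-zero total mass. The $q$-th derivative of $\chi_2*\tilde F_\phi$ is $O(e^{-dt})$, so this function is a polynomial plus $O(e^{-dt})$. Since $\tilde F_\phi$ is bounded, the polynomial is constant.

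Reflecting, translating and normalizing $\chi_2$ gives a measure $a^*$ of mass one, with compact support in $[0,\infty)$, for which

$$\int\tilde F_\phi(t+v)\,a^*(dv)=c_\phi+O(e^{-dt}).$$

The constant $c_\phi$ must be the limit of $R^{-1}\int_0^R\tilde F_\phi$. Now $\tilde F_\phi(t)=\int\phi(x,x)\tilde D_t(x)\,\tilde\nu(dx)+O(e^{-t})$. So (A4) identifies the limit as $\bar D\int\phi(x,x)\,\tilde\nu(dx)$. This proves (A5), and Theorem 3.1 gives the last assertion. □

## 5. The Estimator with a Fixed Kernel

The adaptive kernel estimator averages over scales and also corrects the bias. We now show what can happen when neither is done. Throughout this section

$$K(x)=(1-|x|^2)_+^q$$

for an integer $q\ge1$. The case $q=1$ is the Epanechnikov kernel used by Kuchibhotla and Basu (2018). The measure $\nu$ is proportional to Hausdorff measure on a strongly separated set $E$. The bandwidth $h_n=e^{-t_n}$ is specified in each theorem.

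### 5.1. Equal Ratios

Let $\langle\cdot\rangle$ denote the average with respect to $\nu$, and define

$$\sigma^2(t)=\langle D_t^2\rangle/\langle D_t\rangle^2-1.$$

**Theorem 5.1.** *Assume (A1). Let $E$ be strongly separated, with all ratios equal to $r$ and with dimension $s<2$. If $n^{1/2}h_n\to0$ and $nh_n^s\to\infty$, then*

$$\frac{n^{1/2}(\check\theta_n-\theta_0)}{\{1+4\sigma^2(t_n)\}^{1/2}}\ \xrightarrow{\ \mathcal L\ }\ N(0,I^{-1}).$$

*For large $t$ the function $\sigma^2$ is continuous, has period $\log(1/r)$, and is not identically zero. In particular, the estimator is not efficient for any bandwidth $h_n=n^{-\lambda}$ with $1/2<\lambda<1/s$.*

*Proof.* Choose $t_0\geq0$ so that $e^{-t_0}$ is smaller than all the distances between the sets $S_iE$. For a word $\mathbf i$ of length $l$ and $x\in E$,

$$D_t(S_{\mathbf i}x)=D_{t+l\log r}(x)\quad\text{whenever } t+l\log r\ge t_0.$$

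This gives the periodicity. Continuity follows from that of $K$.

For the largest permissible $l$, the pieces $E_{\mathbf i}$ have diameter $O(e^{-t})$, and $D_t$ has the same distribution on each of them. So, for Lipschitz $\phi$ and $j=1,2$,

$$\mathbb E_G[\phi D_t^j]=\langle D_t^j\rangle\,\mathbb E_G\phi+O(e^{-t}).\tag{5.1}$$

In particular $B(K_{t_n})=\mathbb E_G[uD_{t_n}]+O(h_n)=o(n^{-1/2})$. Lemma 3.1 then gives, uniformly in $\theta$,

$$\frac{\Psi_n(\theta;K_{t_n})}{\langle D_{t_n}\rangle}=\int\Big(\frac{2D_{t_n}}{\langle D_{t_n}\rangle}-1\Big)u\,d(G_n-G)+\Lambda(\theta)+o_p(1)\,w_n(\theta).$$

With probability tending to one, the convex function (2.2) therefore has positive outward derivative on any given small sphere about $\theta_0$. Thus $\check\theta_n$ is consistent and, with probability tending to one, is a zero of $\Psi_n$. By (3.1), $\check\theta_n-\theta_0$ equals $I^{-1}$ times the integral above, up to $o_p(n^{-1/2})$. The integrand is bounded, and by (5.1) its covariance is $\{1+4\sigma^2(t_n)\}I+O(h_n)$. Lindeberg's theorem gives the limit.

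Suppose finally that $\sigma^2(t)=0$ for all large $t$. Then $\int(z-|x-y|^2)_+^q\,\nu(dy)$ does not depend on $x\in E$ when $z$ is small. Differentiating $q$ times in $z$, we see that $\nu(B(x,h))$ does not depend on $x\in E$ when $h$ is small.

Let $E^\infty$ be the increasing union of the sets $S_1^{-j}E$. By strong separation, $E^\infty$ coincides on any bounded set with $S_1^{-j}E$ for all large $j$. Hence $\mathcal H^s$ on $E^\infty$ gives the same finite mass to any two balls of equal radius centred on $E^\infty$. Kirchheim and Preiss (2002) proved that the support of a measure with this property is a real analytic variety. Such a variety is locally connected (Łojasiewicz, 1964), whereas $E^\infty$ is locally a Cantor set. This is a contradiction.

The last assertion follows because the sequence $\lambda\log n$ is dense modulo $\log(1/r)$. □

### 5.2. Incommensurable Ratios

When the ratios are unequal, a given bandwidth meets different parts of the set at different phases of the oscillation, and this creates a bias. For $1/4<b<5/12$, let $E_b\subset[0,1]$ be the strongly separated set generated by

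$$S_1x=\frac x4,\qquad S_2x=\frac x4+b,\qquad S_3x=\frac{x+2}3.$$

Its dimension $s$ solves $2\cdot4^{-s}+3^{-s}=1$. The proof below uses the complex dimensions of this set, in the sense of Lapidus and van Frankenhuijsen (2013).

**Theorem 5.2.** *Let $T(x)=x$, and let $\theta_0=0$ be interior to the compact interval $\Theta$. For all but countably many $b$, the following holds on $E_b$. If $h_n=n^{-\lambda}$ with $0<\lambda<1/s$, then there is no $\epsilon>0$ for which $\check\theta_n-\theta_0=O_p(n^{-\epsilon})$.*

*Proof.* Here $\nu=G$. Let $\bar x$ be its mean, and put

$$F(t)=\int D_t\,d\nu,\qquad B(t)=B(K_t)=\int(x-\bar x)D_t(x)\,\nu(dx).$$

*Step 1: a consequence of a polynomial rate.* Suppose that $\check\theta_n=O_p(n^{-\epsilon})$, where we may take $\epsilon\le1/2$. Then $\check\theta_n$ is a zero of $\Psi_n$ with probability tending to one, and Lemma 3.1 gives $B(t_n)=O(n^{-\epsilon})$. The function $B$ is Lipschitz on $[0,\infty)$, and $t_{n+1}-t_n=O(1/n)$. So $B(t)=O(e^{-\epsilon't})$ with $\epsilon'=\epsilon/\lambda$.

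For large $t$, strong separation gives

$$B(t)=\sum_ir_i^s\big\{r_iB(t+\log r_i)+(S_i\bar x-\bar x)F(t+\log r_i)\big\}.$$

Since $\sum_ir_i^s(S_i\bar x-\bar x)=0$ and $S_3\bar x>\bar x$, it follows that

$$F(t-\log3)-F(t-\log4)=O(e^{-\epsilon't}).$$

Also $F(t)=O(e^{st})$ as $t\to-\infty$. Hence

$$\Xi(\zeta)=\int_{\mathbb R}e^{\zeta t}\{F(t-\log3)-F(t-\log4)\}\,dt$$

is holomorphic for $-s<\operatorname{Re}\zeta<\epsilon'$.

For $-s<\operatorname{Re}\zeta<0$ and $\beta=s+\zeta$, Fubini's theorem gives

$$\int e^{\zeta t}F(t)\,dt=\mathcal M(\beta)\iint|x-y|^{-\beta}\,d\nu\,d\nu,\qquad \mathcal M(\beta)=\int_0^1(1-z^2)^qz^{\beta-1}dz.$$

The beta integral $\mathcal M$ has no zeros in $\operatorname{Re}\beta>0$. Now split the double integral according to the first letters of $x$ and $y$. This yields

$$P(\zeta)\,\Xi(\zeta)=(3^\zeta-4^\zeta)\,\mathcal M(s+\zeta)\,Z_b(s+\zeta),\tag{5.2}$$

where

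$$P(\zeta)=1-2\cdot4^{\zeta-s}-3^{\zeta-s},\qquad Z_b(\beta)=\sum_{i\ne j}\iint_{S_iE_b\times S_jE_b}|x-y|^{-\beta}\,d\nu\,d\nu.$$

The function $Z_b$ is entire, so (5.2) holds throughout the larger strip. When $\operatorname{Re}\zeta>0$ we have $3^\zeta\ne4^\zeta$. Therefore $Z_b(s+\zeta)=0$ at every zero $\zeta$ of $P$ with $0<\operatorname{Re}\zeta<\epsilon'$.

*Step 2: such zeros exist for every $\epsilon'>0$.* Choose $y_j\to\infty$ with $3^{iy_j}\to1$ and $4^{iy_j}\to1$. Then $P(\cdot+iy_j)\to P$ locally uniformly, and $P(0)=0$. By Hurwitz's theorem, $P$ has zeros $iy_j+o(1)$.

A zero with $\operatorname{Re}\zeta\le0$ must satisfy $3^\zeta=4^\zeta=1$, by the triangle inequality. Since $\log3/\log4$ is irrational, this forces $\zeta=0$. So for large $j$ the zeros just found have positive real parts, which tend to zero.

*Step 3: for most $b$, $Z_b(s+\zeta)$ vanishes at none of them.* The zeros of $P$ are countable and do not depend on $b$. It therefore suffices to show that, for fixed $\beta$ with $\operatorname{Re}\beta>0$, the map $b\mapsto Z_b(\beta)$ is real analytic and not identically zero.

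Let $\Omega$ be the compact set of pairs of sequences $(\omega,\omega')$ with $\omega_1<\omega'_1$. The product measure has full support on $\Omega$. The difference $d_b=x(\omega')-x(\omega)$ is continuous on $\Omega$, affine in $b$, and positive for $1/4<b<5/12$. Thus $Z_b(\beta)=2\int_\Omega d_b^{-\beta}$ is real analytic in $b$, and

$$\frac{\partial^{2j}}{\partial b^{2j}}Z_b(\beta)=2\beta(\beta+1)\cdots(\beta+2j-1)\int_\Omega\Big(\frac{\partial_bd_b}{d_b}\Big)^{2j}d_b^{-\beta}.$$

Take $b=3/10$. The ratio $|\partial_bd_b|/d_b$ is the reciprocal of the distance from $b$ to the root of the affine function, and is zero if there is no root. No root lies in $(1/4,5/12)$. A root at $1/4$ occurs only for $\omega=1333\cdots$ and $\omega'=2111\cdots$. The ratio therefore attains its maximum only at this pair, where $d_b=1/20$.

Consequently the last integral, divided by $\int_\Omega(\partial_bd_b/d_b)^{2j}$, tends to $20^\beta\ne0$ as $j\to\infty$. Some derivative is thus non-zero. For $b$ outside a countable set, Steps 1 and 2 now give a contradiction. □

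**Remark 5.1** Every set in Theorems 5.1 and 5.2 is covered by Theorem 4.1. Starting from the same kernel $K$, the adaptive kernel estimator is efficient on each of them.

## 6. Conclusions and Future Work

Writing a disparity as an average over the data makes it possible to dispense with the sample space. For smooth exponential families on the fractals considered here, this costs nothing to first order, provided that the kernel is chosen from the data. With a fixed kernel the cost can be an inflated variance or the loss of every polynomial rate.

Our results have three limitations. The limit theorem holds for each fixed sample space, and we do not claim uniformity over the class. The sequences $M$ and $L$ grow very slowly and were chosen for the proof, so a practical version would need further study. Finally, we have relied on the linearity of the weights in the kernel estimator, and we make no claim of robustness to outliers.

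It would be interesting to know whether the Hellinger distance and other robust disparities admit a similar correction. It also remains open to us whether (A5), or a usable substitute, holds on nonlinear fractals such as hyperbolic Julia sets, where the finite system (4.3) is not available.
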